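\documentclass[11pt,a4paper]{article}

\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Comp}{\mathcal{C}}

\begin{document}

\title{On compressible normal sequences in minimal shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In a uniquely ergodic shift every sequence is normal, but if the entropy is
  zero a bounded-to-one transducer may still compress it inside the shift.
  For infinite, minimal and uniquely ergodic shifts with finitely many special
  sequences, in particular those of linear complexity, we show that this
  happens exactly when the shift is substitutive.  We also prove a gap
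  theorem: if one such transducer compresses all the sequences of an infinite
  minimal shift, then the shift is substitutive or its complexity eventually
  lies between two powers of~$n$ with exponents greater than~$1$.  Exponents
  arbitrarily close to~$1$ occur.  Transducers are required to be
  bounded-to-one on all the inputs they accept.
\end{abstract}

\section{Introduction}

In this paper, we ask when a normal sequence can be compressed by a finite
state machine.  In the full shift this never happens
\cite{SchnorrStimm71,Dai04}.  \'Alvarez and Carton \cite{AlvarezCarton}
obtained the same answer for shifts of finite type.  For that purpose they
called a sequence \emph{compressible in a shift~$X$} if it is shortened, by a
constant factor, by a bounded-to-one transducer which maps $X$ into itself.

This definition makes sense for every shift.  The reason why normal sequences
are incompressible is that a compression ratio~$\rho$ must satisfy
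$\rho h \ge h$, where $h$ is the entropy of the shift.  When $h = 0$ the reason
disappears, and so may the conclusion.  Every sequence of the Fibonacci shift
has the block frequencies of the unique invariant measure, and every one of
them is shortened by undoing the substitution.  It is natural to ask whether
substitutions are the only source of such examples.

We give two answers.  The first one, Theorem~\ref{thm:main}, concerns infinite
minimal uniquely ergodic shifts with finitely many special sequences.  The
last condition holds for shifts of linear complexity and for $S$-adic shifts
of finite alphabet rank.  If one sequence of such a shift is compressible,
then the shift is substitutive, and conversely.  For instance, a Sturmian
sequence is compressible in its shift exactly when its slope is quadratic.
The second one, Theorem~\ref{thm:gap}, concerns any infinite minimal shift in
which a single transducer compresses all sequences.  Either the shift is
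substitutive, or its complexity is at least $n^{1+\delta}$ for some
$\delta > 0$ and at most polynomial.  When all sequences have the same ratio,
we determine the form of the exponent.  The Toeplitz words of Cassaigne and
Karhum\"aki \cite{CassaigneKarhumaki97} show that the second case occurs, with
$\delta$ as small as desired.

The closest earlier results deal with invertible recodings.  Durand
\cite{Durand98} characterized substitutive sequences by their derived
sequences, and Durand, Ormes and Petite \cite{DurandOrmesPetite} proved that a
self-induced minimal shift is conjugate to a substitution shift.  Schmieding
and Yang \cite[Section~4]{SchmiedingYang} showed that a uniquely ergodic
minimal shift is self-induced if it has a self flow equivalence which changes
the mean length.  In the language used below, these results treat coverings of
degree one, and they need no assumption on complexity.  The states of a
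transducer cannot in general be recovered locally from its input or from its
output.  This leads to coverings of higher degree, for which the Toeplitz
examples show that some assumption is needed.  It is also known that
transducers preserve morphic sequences \cite{Dekking94,Berthe26}; here the
substitution has to be found.

Several tools are borrowed.  Counting asymptotic orbits comes from the study
of automorphism groups \cite{DDMP16,CovenQuasYassawi}, following bispecial
blocks through a morphism comes from \cite{Cassaigne97}, and the substitution
is finally produced from return words as in~\cite{Durand98}.  The main new
step is Lemma~\ref{lem:rank}.  It shows, by an argument on bounded harmonic
functions, that a transducer changes the scale of all long blocks by the same
amount, whatever state it is in.

Section~\ref{sec:prelim} fixes the definitions.  Section~\ref{sec:cover} turns
a transducer into a pair of coverings and Section~\ref{sec:pairs} studies such
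pairs.  The two main theorems are in Section~\ref{sec:main}.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

Intervals are intervals of integers.  For $I = [i,j)$ we put
$I^{+k} = [i-k,j+k)$ and $I^{-k} = [i+k,j-k)$, and $x[I]$ or $x[i,j)$ is the
word read in~$x$ on~$I$.  The shift map is~$\sigma$.  \emph{Almost all} means
all but finitely many.  A statement about \emph{long} words or intervals holds
as soon as their length exceeds a threshold which does not depend on the
sequence in which they are read.

\subsection{Minimal shifts}

Throughout, $X \subset A^\omega$ is an infinite minimal shift.  Its elements
are called \emph{sequences} and are indexed from~$0$.  A \emph{point} of~$X$
is a two-sided sequence all of whose blocks are blocks of~$X$.  Each block
occurs with bounded gaps in each sequence, and no sequence is eventually
periodic.  The \emph{complexity} $p(n)$ is the number of blocks of length~$n$.

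A block~$w$ is \emph{left special} if $aw$ is a block for two different
symbols~$a$.  A sequence is left special if all its prefixes are.  Right
special blocks and right special left-infinite sequences are defined
symmetrically.  An infinite shift has special sequences of both sorts.  We say
that $X$ has \emph{finitely many special sequences} if it has finitely many of
each sort.  This holds if $\liminf p(n)/n < \infty$, because $k$ special
sequences of one sort force $p(n+1)-p(n) \ge k$ for large~$n$.  It also holds
for shifts given by an everywhere growing directive sequence of finite
alphabet rank \cite[proof of Thm~1.3]{EspinozaMaass}.

The shift~$X$ is \emph{substitutive} if it contains the image, under a
non-erasing morphism, of a fixed point of a primitive substitution.  Such a
shift has linear complexity.

\subsection{Normality and compressibility}

If $X$ is uniquely ergodic, its invariant measure is its measure of maximal
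entropy, and in each sequence the frequency of each block equals its measure.
Every sequence of~$X$ is therefore normal, in the non-aligned sense
of~\cite{AlvarezCarton}.

We use the transducers of~\cite{AlvarezCarton}.  They are non-deterministic,
each transition reads one symbol and writes a possibly empty word, and a run is
accepting if it starts in an initial state and visits final states infinitely
often.  Each state occurs in an accepting run, and each input labels at most
one accepting run.  A \emph{compressor} is a transducer for which there is a
bound on the number of accepted inputs with a given output.  This bound counts
all accepted inputs, whether they lie in~$X$ or not.  We write
$\Comp : X \to X$ if $\Comp$ accepts each sequence of~$X$ and maps it to a
sequence of~$X$.  Its \emph{compression ratio} on~$x$ is
\begin{displaymath}
  \rho_{\Comp}(x) = \liminf_{n\to\infty} \frac{|\Comp(x[0,n))|}{n},
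\end{displaymath}
where $\Comp(x[0,n))$ is the output of the first $n$ transitions of the
accepting run on~$x$.  The sequence~$x$ is \emph{compressible in~$X$} if
$\rho_{\Comp}(x) < 1$ for some compressor $\Comp : X \to X$.  By the usual
product construction, the composition of two compressors is a compressor.

\section{Compressors and coverings} \label{sec:cover}

Let $Z$ be a minimal shift and let $\varphi$ be a morphism which sends long
blocks of~$Z$ to non-empty blocks of~$X$.  For a point~$z$ of~$Z$, the point
$\varphi(z)$ is indexed so that the image of $z[0,\infty)$ starts at~$0$.  For
an interval~$I$, we let $\varphi(I)$ be the interval occupied in $\varphi(z)$
by the image of~$z[I]$.  The lengths of a long interval and of its image are
within a constant factor of each other.

\begin{definition}
  The morphism $\varphi : Z \to X$ is a \emph{covering of degree~$d$} if there
  is an integer~$R$ with the following properties.
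  \begin{enumerate}[label=(C\arabic*),itemsep=0cm]
  \item Each point~$x$ of~$X$ has exactly $d$ \emph{lifts}, that is, pairs
    $(z,j)$ such that $0 \le j < |\varphi(z[0])|$ and
    $\sigma^j\varphi(z) = x$.
  \item Two points of~$Z$ which agree on $[-R,R)$ and have the same image are
    equal.
  \item Let $I \supset [-R,R)$ be a finite or infinite interval.  A point
    of~$X$ which agrees with $\varphi(z)$ on $\varphi(I^{+R})$ is the image of
    a point which agrees with~$z$ on~$I$.
  \end{enumerate}
\end{definition}

After a shift, these properties can be used around any position.  When two
points agree on an interval, their images are always aligned along the image
of that interval.  Properties (C2) and (C3) have the following consequences,
for some constant~$C$.
\begin{enumerate}[label=(C\arabic*),start=4,itemsep=0cm]
\item If $z$ and $z'$ agree on $2R$ consecutive positions of~$I$ and their
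  images agree on $\varphi(I^{+R})$, then they agree on~$I$.
\item If $z$ and $z'$ agree on a long interval~$I$ and differ just before
  (resp.\ after) it, then their images differ at one of the $C$ positions
  before (resp.\ after) $\varphi(I)$.
\end{enumerate}

The next lemma adapts to minimal shifts the classical theory of the degree of
a finite-to-one code \cite[Section~9.1]{LindMarcus}.

\begin{lemma} \label{lem:graph}
  Let $G$ be a finite graph with edges labelled by symbols of~$A$, in which
  distinct paths with the same origin and the same end have distinct labels.
  Suppose that the set~$Y$ of two-sided paths labelled by points of~$X$ is not
  empty.  Then $Y$ is a finite union of minimal shifts, and on each of them
  the labelling is a covering of~$X$.  Moreover, if $x$ is a point of~$X$,
  each one-sided path labelled $x[0,\infty)$ eventually coincides with a
  two-sided path labelled~$x$.
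\end{lemma}
\begin{proof}
  By minimality, each point~$x$ labels a path.  Let $Q(x)$ be the set of
  vertices visited at time~$0$ by the paths labelled~$x$.  By compactness,
  $Q(x') \subset Q(x)$ for $x'$ near~$x$.  Hence, if $k$ is the least
  cardinality of these sets, $Q$ takes a constant value~$P$ of cardinality~$k$
  on some cylinder.  Fix a point~$x$, let $(t_j)_{j \in \mathbb{Z}}$ be the
  successive times at which its orbit visits this cylinder, and let $M_j$ be
  the $P \times P$ matrix which counts the paths labelled $x[t_j,t_{j+1})$.
  It has no zero row and no zero column.  The sum of the entries of
  $M_0 \cdots M_j$ is thus non-decreasing in~$j$, and it increases whenever
  $M_j$ is not a permutation matrix.  It is at most~$k^2$ by the hypothesis
  on~$G$.  Since each~$M_j$ reappears for infinitely many positive indices,
  all of them are permutation matrices.

  So $x$ labels exactly $k$ paths.  They never meet, because
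  $|Q(\sigma^i x)| \ge k$ for each~$i$.  It follows that $Q$ is locally
  constant and that the unique path labelled~$x$ through a vertex of~$Q(x)$
  depends continuously on~$x$.  For some~$R$, the block $x[-R,R]$ therefore
  determines the $k$ edges used at position~$0$, and these have distinct
  origins and distinct ends.  This gives (C1)--(C3) for~$Y$.

  Let $Z \subset Y$ be minimal.  The number of paths of~$Z$ labelled~$x$ is
  upper semi-continuous and shift invariant, hence constant.  So $Z$ is open
  in~$Y$ and it inherits (C1)--(C3), with a larger~$R$.  The set
  $Y \setminus Z$ is closed and invariant, and after at most $k$ repetitions
  $Y$ is exhausted.  Finally, by compactness, the middle edge of a long path
  labelled by a block of~$X$ is one of the $k$ edges determined by this block.
  This gives the last assertion, since the $k$ paths never meet.
\end{proof}

\begin{proposition} \label{pro:runs}
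  Let $\Comp : X \to X$ be a compressor, and let $\pi$ and~$\psi$ map each
  transition to its input and to its output.  There are finitely many minimal
  shifts of transitions, called the \emph{components} of~$\Comp$, such that
  \begin{enumerate}[label=(\arabic*),itemsep=0cm]
  \item the accepting run on each $x \in X$ eventually coincides with a point
    of a component;
  \item for each component~$Z$, both $\pi : Z \to X$ and $\psi : Z \to X$ are
    coverings;
  \item for each ergodic measure~$\nu$ on a component, there is $x \in X$ with
    $\rho_{\Comp}(x) = \int |\psi(z[0])| \, d\nu(z)$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Since accepting runs are unique and each state occurs in one,
  Lemma~\ref{lem:graph} applies to the input labels.  The accepting
  run~$\gamma$ on $x \in X$ thus coincides, from some position~$n$ on, with a
  point~$z$ of one of the minimal shifts~$Z$ of that lemma, where
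  $\pi(z)[0,\infty) = x$.  The components are the shifts~$Z$ obtained in this
  way.  If $z' \in Z$ agrees with~$z$ on $[0,n]$, then
  $\gamma[0,n)z'[n,\infty)$ is a run with input in~$X$, and it is accepting by
  minimality of~$Z$.  Since $\nu$ has full support in~$Z$, the point~$z'$ can
  be chosen generic for~$\nu$.  This proves~(3).

  It remains to consider~$\psi$.  The transitions occurring in~$Z$ form a
  strongly connected graph~$G$.  Given a state~$q$ of~$G$, cut $\gamma$ at a
  visit to~$q$ as $\gamma'\gamma''$.  When $w$ ranges over the cycles at~$q$,
  the accepting runs $\gamma'w\gamma''$ are distinct, because $\gamma$ is not
  eventually periodic.  Their inputs are then distinct, so boundedly many
  cycles at~$q$ have a given output.  In particular, no non-empty cycle has an
  empty output.  Furthermore, distinct paths of~$G$ with the same ends have
  distinct outputs.  Otherwise there would be two distinct cycles at a state
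  with the same non-empty output.  They would not commute, and would have
  $2^k$ distinct products of $k$ factors, all with the same output.

  Long blocks of~$Z$ thus have non-empty outputs, which are blocks of
  $\Comp(x)$.  Form a graph whose vertices are the pairs $(t,j)$, where $t$ is
  a transition of~$G$ and $0 \le j < |\psi(t)|$.  The edges leaving $(t,j)$
  are labelled $\psi(t)[j]$.  There is one such edge, to $(t,j+1)$, if this
  vertex exists.  Otherwise there is an edge to $(t',0)$ for each path $twt'$
  of~$G$ with $\psi(w)$ empty and $\psi(t')$ non-empty.  This graph satisfies
  the hypothesis of Lemma~\ref{lem:graph}.  The pairs $(z,j)$ with $z \in Z$
  and $0 \le j < |\psi(z[0])|$ form a minimal shift of paths in it, and
  (C1)--(C3) for this shift give (C1)--(C3) for~$\psi$.
\end{proof}

\section{Pairs of coverings} \label{sec:pairs}

In this section $X$ has finitely many special sequences.

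\begin{theorem} \label{thm:pairs}
  Let $X$ be an infinite minimal shift with finitely many special sequences
  and let $\pi,\psi : Z \to X$ be two coverings.  If $X$ is not substitutive,
  there is a finite non-empty set~$U$ of blocks of~$X$ such that, for all
  blocks~$w$ of~$Z$, the total numbers of occurrences of words of~$U$ in
  $\pi(w)$ and in~$\psi(w)$ differ by a bounded amount.
\end{theorem}

The proof needs four lemmas.  Let $S(X)$ be the set of left special
sequences~$s$ such that no $\sigma^k s$ with $k \ge 1$ is left special.  Each
left special sequence has a shift in~$S(X)$.  Looking at a last disagreement
shows that
\begin{equation} \label{eq:tails}
  \text{if $s,s' \in S(X)$ and $\sigma^i s = \sigma^j s'$, then $s = s'$ and
    $i = j$.}
\end{equation}

\begin{lemma} \label{lem:special}
  Let $\varphi : Z \to X$ be a covering of degree~$d$.  Then $Z$ has finitely
  many special sequences.  For each $e \in S(Z)$ there is a unique word~$p_e$
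  such that $\varphi_*(e) = p_e\varphi(e)$ belongs to~$S(X)$, and
  $\varphi_* : S(Z) \to S(X)$ is exactly $d$-to-one.
\end{lemma}
\begin{proof}
  Let $e$ be a left special sequence of~$Z$.  By (C5), $\varphi(e)$ is a left
  special sequence of~$X$ with at most $C$ symbols removed.  By (C4), $e$ is
  determined by $\varphi(e)$ and $e[0,3R)$.  This argument and its mirror
  image prove the first assertion.

  Call two points asymptotic if they agree from some position on.  For
  $s \in S(X)$, the set $F(s)$ of points~$x$ with $x[0,\infty) = s$ is an
  asymptotic class.  The classes with at least two points are exactly the
  shifts of these sets.  By (C2) and~(C3), $\varphi$ maps the class of~$z$
  bijectively onto the class of~$\varphi(z)$.  So it maps $F(e)$ onto a shift
  of some~$F(s)$, which gives~$p_e$.  Fix $x \in F(s)$.  By~\eqref{eq:tails},
  the preimages of~$s$ then correspond bijectively to the orbits of~$Z$ which
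  are mapped into the orbit of~$x$.  There are $d$ of them by~(C1).
\end{proof}

We next define blocks which are transported exactly by coverings.  Fix
$r \ge 1$ such that $k \le r$ whenever $s$ and~$\sigma^k s$ are both left
special, and such that the mirror condition holds.  We take the same~$r$ for
$X$ and~$Z$.  Compactness gives the following spacing property.
\begin{enumerate}[label=(S)]
\item For each~$K$ there is~$N$ such that two left special blocks of
  length~$N$ which start at distance at most~$K$ in a point start at distance
  at most~$r$.  The same holds for the ends of right special blocks.
\end{enumerate}

In a point~$x$, an interval~$J$ \emph{determines}~$I$ if each point which
agrees with~$x$ on~$J$ agrees with it on~$I$.  The \emph{closure} of a finite
non-empty interval~$J$ is the largest interval which contains~$J$ and is
determined by it.  It is finite, since blocks recur and $X$ has no periodic
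point.  An interval is \emph{closed}, that is, equal to its closure, exactly
when its block is both left and right special.  A closed interval which
contains~$J$ contains its closure.  A closed interval~$I$ is \emph{rigid} if
$|I| > 2r$ and $I^{-r}$ determines~$I$.  These notions only depend on the block
which is read, so we also apply them to blocks.

A \emph{link} consists of a rigid block, its \emph{top}, and of an occurrence
in it of a shorter rigid block, its \emph{bottom}, with no rigid interval
strictly between them.

\begin{lemma} \label{lem:rigid}
  \begin{enumerate}[label=(\arabic*),itemsep=0cm]
  \item For each~$K$, a long rigid interval~$I$ is determined by~$I^{-K}$.
  \item Each $s \in S(X)$ has infinitely many rigid prefixes.
  \item A long rigid block belongs to finitely many links.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (1) Let $x'$ agree with~$x$ on~$I^{-K}$ and let $J \supset I^{-K}$ be their
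  maximal interval of agreement.  If $J$ starts after~$I$, both start with a
  long left special block, so their starts are at distance at most~$r$ by~(S).
  The same holds on the right.  Hence $J \supset I^{-r}$, and $J \supset I$ by
  rigidity.

  For the other two statements take $N$ as in~(S) for $K = 3r$.  Call $j$
  \emph{free} if no right special block $x[t-N,t)$ has $j-r \le t < j$.  In
  that case $[j-r-N,j-r)$ determines $[j-r,j)$.  By~(S), for each~$j$, one of
  $j$ and $j+2r$ is free.

  (2) Long blocks of~$s$ which start at positions $1,\ldots,r$ are not left
  special.  So for large free~$j$ the interval $[r,j-r)$ determines $[0,j)$.
  The closure of $[0,j)$ is then rigid, and it starts at~$0$ because $s$ is
  left special.

  (3) A block is the top of finitely many links.  Let $J = [i,j)$ be the long
  bottom of a link with top~$I$.  If $I \supset [i,j+2r+1)$, choose a free
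  $j' \in \{j+1,j+2r+1\}$.  The closure of $[i,j')$ is rigid, strictly
  contains~$J$ and is contained in~$I$.  So it is~$I$.  The same argument
  works on the left.  In all cases, $I$ is the closure of an interval between
  $J$ and $J^{+(2r+1)}$.
\end{proof}

By compactness, a long rigid block~$u$ contains a long prefix of some
$s \in S(X)$ at an offset at most~$r$.  By~\eqref{eq:tails}, for any fixed
bound on the offsets, $s$ and the offset are unique if the prefix is long
enough.  We call $s$ the \emph{type} $\tau(u)$ of~$u$.  The \emph{height}
$h(u)$ is the number of rigid prefixes of~$s$ which occur in~$u$ at this
offset.  It tends to infinity with~$|u|$.

We now discard the finitely many rigid blocks for which the type is undefined
or Lemma~\ref{lem:rigid}(3) fails, together with their links.  The others form
a locally finite graph whose edges are the links.  Any two rigid blocks occur
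in a common rigid prefix of some $s \in S(X)$.  Therefore
\begin{equation} \label{eq:connected}
  \text{for each $n$, the rigid blocks of length at least~$n$ span a connected
    subgraph.}
\end{equation}

\begin{lemma} \label{lem:transport}
  Let $\varphi : Z \to X$ be a covering of degree~$d$.  For a long rigid
  interval~$I$ of a point~$z$, let $\varphi_*(I)$ be the closure
  of~$\varphi(I)$, and use the same notation for blocks.
  \begin{enumerate}[label=(\arabic*),itemsep=0cm]
  \item The interval $\varphi_*(I)$ is rigid and contained in
    $\varphi(I)^{+C}$.  The points which agree with~$z$ on~$I$ are mapped
    bijectively onto those which agree with $\varphi(z)$ on~$\varphi_*(I)$.
  \item Each long rigid interval of $\varphi(z)$ is of the form
    $\varphi_*(I)$.  For long rigid intervals, $I_1 \subset I_2$ if and only
    if $\varphi_*(I_1) \subset \varphi_*(I_2)$.
  \item Almost every rigid block~$u$ of~$X$ has exactly $d$ preimages, one of
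    each type in $\varphi_*^{-1}(\tau(u))$.  Long rigid prefixes of
    $e \in S(Z)$ are mapped to prefixes of~$\varphi_*(e)$.  There are integers
    $\kappa_\varphi(e)$ such that
    $h(\varphi_* w) = h(w) + \kappa_\varphi(\tau(w))$ for almost all~$w$.
  \item For almost all~$w$, the links at~$w$ are mapped bijectively onto the
    links at~$\varphi_*(w)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Put $x = \varphi(z)$.  Below, $K$ is a constant depending only on $\varphi$
  and~$r$, and Lemma~\ref{lem:rigid}(1) is used with this constant.

  (1) The inclusion follows from~(C5), as $I$ is closed.  By~(C3), a point
  which agrees with~$x$ on $\varphi_*(I)^{-r}$ is the image of a point which
  agrees with~$z$ on~$I^{-K}$, and hence on~$I$.  This proves rigidity and
  surjectivity.  Injectivity is~(C2).

  (2) Let $I'$ be a long rigid interval of~$x$ and let $J$ be the largest
  interval with $\varphi(J^{+R}) \subset I'$.  If $z'$ agrees with~$z$
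  on~$J^{-r}$, then $\varphi(z')$ agrees with~$x$ on~$(I')^{-K}$, hence
  on~$I'$, and $z'$ agrees with~$z$ on~$J$ by~(C4).  So the closure~$I$ of~$J$
  is rigid.  By~(C3), $I'$ determines~$\varphi(I)$, and thus contains it.
  Since $\varphi(I) \supset (I')^{-K}$, we get $\varphi_*(I) = I'$.  Inclusions
  are clearly preserved.  Conversely, $\varphi_*(I_1) \subset \varphi_*(I_2)$
  implies $I_1^{-K} \subset I_2$, and then $I_1 \subset I_2$.

  (3) Fix a point containing~$u$.  By~(2), each of its $d$ lifts provides a
  preimage of~$u$.  By~(1), each preimage is provided by exactly one lift.

  Let $s = \varphi_*(e) = p_e\varphi(e)$.  The image under~$\varphi_*$ of a
  long rigid prefix of~$e$ cannot start before~$s$ does, since $s$ is left
  special.  It cannot start at a position $1,\ldots,|p_e|$ of~$s$, since no
  long left special block does.  So it is a prefix of~$s$.  By~(2), long
  consecutive rigid prefixes are mapped to consecutive rigid prefixes.  The
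  $k$-th one is thus mapped to the $(k+\kappa)$-th one for large~$k$, for some
  integer $\kappa = \kappa_\varphi(e)$.

  Let $w$ be long, of type~$e$ and of height~$k$.  Then $\varphi_*(w)$ contains
  the $(k+\kappa)$-th rigid prefix of~$s$ at a bounded offset, so it has
  type~$s$.  If it contained the next one at the same place, (1) and~(2) would
  show that $w$ contains the $(k+1)$-th rigid prefix of~$e$ at the
  corresponding place.  So its height is $k+\kappa$.  Finally, let $u$ be long
  and of type~$s$.  By~(1), a point containing~$u$ has a lift in which the long
  prefix of~$s$ in~$u$ comes from a prefix of~$e$.  So $u$ has a preimage of
  type~$e$.  There are $d$ such types and $d$ preimages.

  (4) By local finiteness, for almost all~$w$ both ends of each link at~$w$ or
  at $\varphi_*(w)$ are long.  By (1) and~(2), links at~$w$ are mapped onto
  links at~$\varphi_*(w)$.  Suppose that two of them have the same image, and
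  take a point which contains this image.  By~(1), each of the two links
  occurs over it in a lift, and the two lifts coincide because they
  share~$w$.  The links are then equal by~(2).
\end{proof}

A block of~$X$ has several preimages under~$\pi_*$, and their images
under~$\psi_*$ could a priori lie at different scales, some above it and some
below it.  The next lemma excludes this.

\begin{lemma} \label{lem:rank}
  Let $\pi,\psi : Z \to X$ be coverings.  There are a real number~$c$ and a
  function $H(u) = \alpha(\tau(u))h(u) + \beta(\tau(u))$, with $\alpha > 0$,
  such that $H(\psi_* w) = H(\pi_* w) + c$ for almost all rigid blocks~$w$
  of~$Z$.
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:special}, both coverings have degree $d = |S(Z)|/|S(X)|$.
  Let $\Gamma$ be the graph with vertex set~$S(X)$ in which each $e \in S(Z)$
  is an arc from $\pi_*(e)$ to~$\psi_*(e)$, of weight
  $g(e) = \kappa_\psi(e) - \kappa_\pi(e)$.  All in-degrees and out-degrees
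  equal~$d$, so its connected components, which we call \emph{classes}, are
  strongly connected.  A \emph{walk} may also use arcs backwards, with the
  opposite weight.

  Let $u$ be an end of a link~$\ell$ of~$X$ and let $e$ be an arc
  leaving~$\tau(u)$.  To \emph{move} $\ell$ along~$e$, take the preimage
  of~$\ell$ under~$\pi_*$ whose end over~$u$ has type~$e$, and
  apply~$\psi_*$.  The type of this end follows~$e$ and its height increases
  by~$g(e)$.  The other end follows some arc in the same way.  To move along
  an arc backwards, exchange $\pi$ and~$\psi$; this undoes the forward move.
  By Lemma~\ref{lem:transport}, moves are defined outside a finite set~$E$ of
  links.  A link can thus be moved along any walk starting at the type of one
  of its ends, until it enters~$E$.

  Call a class \emph{flat} if all its closed walks have weight zero.  If all
  classes are flat, we take $\alpha = 1$, $c = 0$, and $\beta$ such that
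  $g(e) = \beta(\pi_* e) - \beta(\psi_* e)$.  Otherwise no class is flat.
  Indeed, by~\eqref{eq:connected} there would be links with arbitrarily high
  ends, one in a flat class and the other in a class which is not flat.  Move
  the latter end along a walk whose weight tends to~$-\infty$.  The height of
  the former end varies by a bounded amount, so the link never enters~$E$.
  This is absurd, since heights are non-negative.

  So assume that no class is flat.  On each class, let $1/\alpha > 0$ be the
  maximum of the ratio weight/length over closed walks.  Put
  \begin{displaymath}
    \Delta(e) = \alpha g(e) + \beta(\psi_* e) - \beta(\pi_* e),
  \end{displaymath}
  so that $H(\psi_* w) - H(\pi_* w) = \Delta(\tau(w))$ for almost all~$w$.  We
  choose $\beta$ so that the mean of~$\Delta$ over the arcs leaving a vertex
  only depends on its class.  This is possible because, for an irreducible
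  stochastic matrix~$P$, the image of $I-P$ is a complement of the constant
  vectors.  We call this mean the \emph{drift} of the class.  For a
  link~$\ell$ of~$X$ with bottom~$u$ and top~$v$, put $D(\ell) = H(v)-H(u)$.

  \paragraph{The function $D$ is bounded.}
  Decomposing walks into cycles shows that $t$ steps change~$H$ by at most
  $t+O(1)$.  Going round an optimal cycle backwards gives, from each vertex,
  an infinite walk whose first $t$ steps decrease~$H$ by $t-O(1)$.  Let $u$
  and~$v$ be the ends of a link, in either order, and move it along such a walk
  from~$\tau(u)$.  Since $H$ is bounded below, the link enters~$E$, say after
  $t$ steps.  Then $H(u) \ge t - O(1)$ and $H(v) \le t + O(1)$.  Hence
  $H(v) - H(u)$ is bounded above.

  \paragraph{The number of links whose bottom has a given height is bounded.}
  Let $s$ be a type and take a closed walk at~$s$ of weight $-k < 0$.  For
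  large~$n$, moving along it is an injection from the links whose bottom has
  type~$s$ and height~$n$ to those whose bottom has type~$s$ and height~$n-k$.
  All these sets are finite, so their cardinalities are bounded.

  \paragraph{The function $\Delta$ is constant.}
  For a link~$\ell$ of~$Z$ with bottom~$w$ and top~$w'$, put
  $\eta(\ell) = \Delta(\tau(w')) - \Delta(\tau(w))$.  For almost all~$\ell$,
  this equals $D(\psi_*\ell) - D(\pi_*\ell)$.  Fix two classes, and suppose
  that the set~$L$ of links of~$X$ with bottom in the first class and top in
  the second one is infinite.  Let $L_n$ consist of the links of~$L$ whose
  bottom has height at most~$n$.  By the previous paragraph, the sets
  $\pi_*^{-1}(L_n)$ and $\psi_*^{-1}(L_n)$ differ by boundedly many links.
  Both maps are $d$-to-one outside finite sets.  So for each bounded
  function~$f$ on links,
  \begin{equation} \label{eq:flux}
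    \sum_{\ell \in \pi_*^{-1}(L_n)} \bigl(f(\psi_*\ell) - f(\pi_*\ell)\bigr)
    = O(1).
  \end{equation}
  Over the $d$ preimages under~$\pi_*$ of almost any link of~$L$, the mean
  of~$\eta$ is the difference of the two drifts, by
  Lemma~\ref{lem:transport}(3) and~(4).  Taking $f = D$ in~\eqref{eq:flux}
  shows that this difference is zero.  Now take $f = D^2$.  The general term
  is $2D(\pi_*\ell)\eta(\ell) + \eta(\ell)^2$, and its first part sums to zero
  over almost every fibre of~$\pi_*$.  Hence $\sum \eta(\ell)^2$ converges on
  $\pi_*^{-1}(L)$.  This also holds if $L$ is finite.  As $\eta$ takes finitely
  many values, it vanishes on almost all links of~$Z$.
  By~\eqref{eq:connected} applied to~$Z$, the number $\Delta(\tau(w))$ is the
  same for all long~$w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
  Take $H$ and~$c$ from Lemma~\ref{lem:rank}.  Exchanging $\pi$ and~$\psi$ if
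  necessary, we assume that $c \ge 0$.  Fix a large number~$t$.  For $n \ge 0$
  and $s \in S(X)$, let $u_n(s)$ be the shortest rigid prefix of~$s$ on which
  $H \ge t+nc$.  By Lemmas \ref{lem:transport}(3) and~\ref{lem:rank}, each
  $e \in S(Z)$ has a rigid prefix~$w_n(e)$ such that
  \begin{displaymath}
    \pi_*(w_n(e)) = u_n(\pi_* e)
    \quad\text{and}\quad
    \psi_*(w_n(e)) = u_{n+1}(\psi_* e),
  \end{displaymath}
  and these are all the preimages of the words $u_n(s)$ under~$\pi_*$ and of
  the words $u_{n+1}(s)$ under~$\psi_*$.  An \emph{$n$-marker} of type~$s$ is a
  position where $u_n(s)$ starts.  In~$Z$, markers are defined with the
  words~$w_n(e)$.  By~\eqref{eq:tails}, a marker has only one type, and the
  least distance between $n$-markers tends to infinity with $t+nc$.  By
  Lemma~\ref{lem:transport}, the $n$-markers of a point~$z$ correspond,
  bijectively and in order, to the $n$-markers of~$\pi(z)$ and to the
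  $(n+1)$-markers of~$\psi(z)$.

  If $c = 0$, the set $U = \{u_0(s) : s \in S(X)\}$ has the required property.
  We now suppose that $c > 0$ and show that $X$ is substitutive.

  \paragraph{Returns.}
  An \emph{$n$-return} is a triple $(s,v,s')$, where $v$ is the block which
  separates two consecutive $n$-markers of types $s$ and~$s'$ in some point.
  Let $B_n$ be the finite set of $n$-returns of~$X$, and let
  $y_n(s) \in B_n^\omega$ be the sequence of returns read along~$s$.

  Let $\varphi$ be $\pi$ or~$\psi$.  A return $(e,v,e')$ of~$Z$ is mapped to
  the return $(\varphi_*e,v',\varphi_*e')$ such that
  $v'p_{e'} = p_e\varphi(v)$.  For fixed~$e$, this is a bijection onto the
  returns of the corresponding level which start with~$\varphi_*(e)$.  It is
  onto by Lemma~\ref{lem:transport}(1).  To see that it is one-to-one, let $z$
  and~$z'$ have $w_n(e)$ at position~$0$ and suppose that their images have the
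  same return there.  These images agree from the first marker to the end of
  the word of the second one.  By (C4) and Lemma~\ref{lem:rigid}(1), so do $z$
  and~$z'$.

  Define a deterministic letter-to-letter transducer~$M_n$ with state
  set~$S(Z)$ as follows.  In state~$e$, it lifts the return it reads
  through~$\pi$ to a return $(e,v,e')$, writes the image of the latter
  under~$\psi$, and goes to~$e'$.  For each arc~$e$ from $s$ to~$s'$
  in~$\Gamma$, the transducer~$M_n$ started in~$e$ maps $y_n(s)$
  to~$y_{n+1}(s')$.  There are also as many $(n+1)$-returns starting with~$s'$
  as $n$-returns starting with~$s$.  Since each vertex has an incoming arc,
  $|B_n|$ is bounded.

  \paragraph{Morphisms.}
  Choose $m$ such that each $u_m(s')$ is longer than each $u_0(s)$ and some
  $0$-marker is not an $m$-marker.  Then no $u_{n+m}(s')$ occurs in
  any~$u_n(s)$.  Indeed, such an occurrence for $n+1$ can be lifted
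  through~$\psi_*$ and mapped by~$\pi_*$ to one for~$n$.  For an
  $(n+m)$-return $(s,v,s')$, the block $vu_{n+m}(s')$ therefore determines the
  $n$-markers in~$v$.  Cutting $v$ at these markers defines a morphism
  $\theta_n : B_{n+m} \to B_n^+$ such that $\theta_n(y_{n+m}(s)) = y_n(s)$.

  Let $b_n(s)$ be the binary sequence which tells, for each successive
  $n$-marker of~$s$, whether it is an $(n+m)$-marker.  For an arc~$e$ from $s$
  to~$s'$ we have $b_{n+1}(s') = b_n(s)$, since both can be read on~$e$.  So
  each $b_n(s)$ is one of the sequences~$b_0(s')$.  By minimality there is~$k_0$
  such that both symbols occur in each block of length~$k_0$ of these
  sequences.  Hence the images of symbols under~$\theta_n$ have length at
  most~$k_0$, and $\theta_n$ strictly lengthens each prefix of $y_{n+m}(s)$ of
  length at least~$k_0$.

  \paragraph{The substitution.}
  Identify each $B_n$ with a subset of one finite alphabet.  Consider the data
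  formed by $M_n,\ldots,M_{n+m-1}$, by~$\theta_n$, and by the prefixes of
  length~$k_0$ of the sequences~$y_n(s)$.  These data take finitely many values
  as $n$ varies, and they determine the sequences~$y_n(s)$.  Indeed, from the
  prefixes of length $k \ge k_0$ of all the~$y_n(s)$, the transducers compute
  those of all the~$y_{n+m}(s)$, and $\theta_n$ gives the prefixes of
  length~$k+1$ of all the~$y_n(s)$.

  Fix~$s$.  There are then a multiple~$n$ of~$m$ and arbitrarily large
  multiples~$n'$ of~$m$ such that $y_{n'}(s) = y_n(s)$.  By minimality all
  returns occur in these sequences, so $B_{n'} = B_n$, and $y_n(s)$ is a fixed
  point of $\theta_n\theta_{n+m}\cdots\theta_{n'-m}$.  For large~$n'$ this
  substitution is primitive, because each $n'$-return is long enough to
  contain all $n$-returns.  Finally, $s$ is the image of~$y_n(s)$ under the
  non-erasing morphism $(s_1,v,s_2) \mapsto v$.
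\end{proof}

\section{Main Results} \label{sec:main}

\begin{theorem} \label{thm:main}
  Let $X$ be an infinite, minimal and uniquely ergodic shift with finitely
  many special sequences.  The following statements are equivalent.
  \begin{enumerate}[label=(\arabic*),itemsep=0cm]
  \item Some sequence of~$X$ is compressible in~$X$.
  \item The shift~$X$ is substitutive.
  \item For each $\varepsilon > 0$, there is a deterministic compressor
    $\Comp : X \to X$ such that $\rho_{\Comp}(x) < \varepsilon$ for all
    $x \in X$.
  \end{enumerate}
  If they fail, then $\rho_{\Comp}(x) = 1$ for each compressor
  $\Comp : X \to X$ and each $x \in X$.
\end{theorem}

Sturmian shifts satisfy the hypotheses, and they are substitutive exactly when
their slope is quadratic (see \cite{DartnellDurandMaass}).  This gives the
example mentioned in the introduction.  The second theorem assumes neither
unique ergodicity nor a bound on special sequences.

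\begin{theorem} \label{thm:gap}
  Let $X$ be an infinite minimal shift which is not substitutive.  Suppose that
  a compressor $\Comp : X \to X$ satisfies $\rho_{\Comp}(x) < 1$ for all
  $x \in X$.  Then
  \begin{displaymath}
    1 < \liminf_{n\to\infty} \frac{\log p(n)}{\log n}
    \le \limsup_{n\to\infty} \frac{\log p(n)}{\log n} < \infty.
  \end{displaymath}
  If moreover $\rho_{\Comp}(x) = \rho$ for all $x \in X$, then the limit exists
  and equals $1 + \log q/\log(1/\rho)$ for a rational number $q > 1$.
\end{theorem}

The next example shows that such shifts exist.  It also shows that, in
Theorem~\ref{thm:main}, the hypothesis on special sequences cannot be replaced
by $p(n) = O(n^{1+\delta})$, for any $\delta > 0$.

\begin{example}[Toeplitz shifts]
  Let $k \ge 5$ be odd, and let $x$ be the sequence obtained by filling the
  holes of $(10^{k-3}{?}{?})^\omega$ with the successive symbols of $x$ itself.
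  It is a regular Toeplitz sequence, so its shift~$X$ is minimal and uniquely
  ergodic \cite{JacobsKeane}.  The block $100$ occurs in~$x$ exactly at the
  multiples of~$k$.  A period~$m$ of~$x$ would thus be a multiple of~$k$ and
  give the smaller period~$2m/k$.  So $X$ is infinite.  By
  \cite{CassaigneKarhumaki97}, $p(n)$ has order $n^{\log k/\log(k/2)}$, and $X$
  is not substitutive.  Consider the transducer which skips fewer than $k$
  symbols to reach the first occurrence of~$100$, and then checks the pattern
  and copies the contents of the holes.  It is a compressor from $X$ to~$X$
  with constant ratio $\rho = 2/k$.  Here $q = 2$, and the exponent tends
  to~$1$ as $k$ grows.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Suppose that $X$ is not substitutive.  Let $\Comp : X \to X$ be a compressor
  and let $Z$ be the component reached by its run on~$x$.  Take the set~$U$
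  given by Theorem~\ref{thm:pairs}.  By unique ergodicity and minimality, there
  is $\mu > 0$ such that each block~$v$ of~$X$ contains $(\mu+o(1))|v|$
  occurrences of words of~$U$.  Hence $|\psi(w)|/|\pi(w)|$ tends to~$1$ along
  the blocks of~$Z$, and $\rho_{\Comp}(x) = 1$.  This proves the last
  assertion and shows that (1) implies~(2).  Clearly (3) implies~(1).

  Suppose now that $x \in X$ is a non-erasing image of a fixed point of a
  primitive substitution.  Cutting $x$ at the occurrences of a prefix~$u$
  writes it as a product of \emph{return words} to~$u$.  Numbering them in
  order of first appearance gives the \emph{derived sequence} of~$x$ on~$u$.
  By Durand's theorem \cite{Durand98}, $x$ has finitely many derived sequences.
  So there are a prefix~$u$ and arbitrarily long prefixes~$u'$ with the same
  derived sequence.  Let $v_1,\ldots,v_k$ and $v'_1,\ldots,v'_k$ be the return
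  words to $u$ and to~$u'$.  Since $x$ is not periodic, we can choose $u'$ such
  that $\max |v_i| < \varepsilon \min |v'_i|$.

  In any infinite product of return words to a block, this block occurs
  exactly at the starts of the factors.  Consider the sequences
  $wv'_{i_1}v'_{i_2}\cdots$ in which $|w| < \max|v'_i|$ and $u'$ first occurs
  at position~$|w|$.  They include all sequences of~$X$.  A deterministic
  transducer with a bounded buffer accepts them and outputs
  $v_{i_1}v_{i_2}\cdots$.  The output determines the indices, so this
  transducer is a compressor.  If the input is in~$X$, each block of
  $i_1i_2\cdots$ occurs in the common derived sequence, and the output is
  in~$X$.  The ratio is less than~$\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
  On a component, the extreme limit values of $|\psi(w)|/|w|$ are integrals of
  $|\psi(z[0])|$ against ergodic measures.  By Proposition~\ref{pro:runs},
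  $\limsup |\Comp(x[0,n))|/n$ is therefore bounded on~$X$ by a constant less
  than~$1$.  We replace $\Comp$ by a large power and fix a component~$Z$ of
  this power.  By Proposition~\ref{pro:runs} again, there are numbers
  $0 < \rho_1 \le \rho_2 \le 1/4$ such that long blocks of~$Z$ satisfy
  \begin{equation} \label{eq:ratios}
    \rho_1|w| \le |\psi(w)| \le \rho_2|w|.
  \end{equation}
  Let $a$ and~$b$ be the degrees of $\pi$ and~$\psi$, and take $R$ and~$C$
  valid for both.  Fix $K \ge 10(C+R)$ such that \eqref{eq:ratios} holds for
  $|w| \ge K$.

  A \emph{match} of length $m \le \infty$ is an ordered pair of points which
  differ at~$-1$, agree on $[0,m)$, and differ at~$m$ if $m$ is finite.  A
  \emph{fork} is a match of infinite length, and its \emph{tail} is the common
  right half of its points.  By~(C5), a covering of degree~$d$ maps a long
  match to a match, after a shift by at most $C$ positions.  By (C1)--(C3),
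  each long match of~$X$ has exactly $d$ preimages, one for each lift of its
  first point.  Forks correspond to forks.

  \paragraph{Upper bound.}
  The \emph{$n$-pattern} of a match of length~$m$ is its restriction to
  $[-K,\min(m+K,n))$.  Let $F(n)$ and $G(n)$ be the numbers of $n$-patterns of
  forks and of matches of~$X$.  We claim that, for large~$n$ and
  $n' = \lceil\rho_2(n+C+R)\rceil + C$,
  \begin{equation} \label{eq:upper}
    aF(n) \le bF(n')
    \quad\text{and}\quad
    aG(n) \le bG(n') + O(1).
  \end{equation}
  Short matches have boundedly many patterns, which accounts for the error
  term.  For each other $n$-pattern choose a match, or a fork for the first
  inequality, and take its $a$ preimages under~$\pi$.  It suffices to show
  that at most $b$ of these matches of~$Z$ have images under~$\psi$ with the
  same $n'$-pattern as a given match~$\xi$.

  Let $\zeta$ be one of them, of length~$m$, and put
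  $J = [-K-C,\min(m+K,n)+C)$.  By~\eqref{eq:ratios}, for both points of~$\zeta$
  the image of~$J^{+R}$ lies inside the $n'$-pattern.  By~(C3), $\zeta$ agrees
  on~$J$ with one of the $b$ preimages of~$\xi$, and this preimage
  determines~$J$.  Now the restriction of~$\zeta$ to~$J$ determines the
  $n$-pattern of its image under~$\pi$, hence the chosen match, and
  hence~$\zeta$ by~(C2).  This proves~\eqref{eq:upper}.

  Suppose that $b \le a$.  Then $F$ is bounded, so $X$ has finitely many left
  special sequences.  The mirror argument applies to right special ones, and
  Theorem~\ref{thm:pairs} provides a set~$U$.  Let $f(n)$ be the largest number
  of occurrences of words of~$U$ in a block of length~$n$.  Each block of~$X$
  is of the form~$\pi(w)$, so $f(n) \le f(\lfloor n/4 \rfloor) + O(1)$.  This
  is impossible, since $f$ grows linearly by minimality.  Hence $b > a$.

  There are at most $G(n)$ left special blocks of length~$n$, so
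  $p(n+1)-p(n) \le |A|G(n)$.  Iterating~\eqref{eq:upper} gives
  \begin{equation} \label{eq:limsup}
    \limsup_{n\to\infty} \frac{\log p(n)}{\log n}
    \le 1 + \frac{\log(b/a)}{\log(1/\rho_2)}.
  \end{equation}

  \paragraph{Lower bound.}
  Call two forks of~$X$ \emph{$n$-close} if their tails $s$ and~$s'$ satisfy
  $s[i,i+n) = s'[j,j+n)$ for some $i,j \le K$.  Let $N(n) \ge 1$ be the largest
  size of a family of forks no two of which are $n$-close.  This function is
  non-decreasing and $p(n+1)-p(n) \ge N(n)$.  Let $n$ be large, so that in
  particular no block of length~$n$ has a period at most~$K$, and put
  $n'' = \lceil n/\rho_1 \rceil + K + C + 2R$.  We claim that
  \begin{equation} \label{eq:lower}
    aN(n'') \ge bN(n).
  \end{equation}
  Take such a family of size~$N(n)$, its $bN(n)$ preimages under~$\psi$, and
  the list of their images under~$\pi$.  It suffices to show that a fork is
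  $n''$-close to at most $a$ members of this list, since a greedy selection
  then gives~\eqref{eq:lower}.

  Suppose that a fork with tail~$s$ is $n''$-close to $a+1$ members.  The
  block $s[K+C,n'')$ is then the image under~$\pi$ of a block at offset at most
  $2K+C$ in the tails of $a+1$ of our forks of~$Z$.  By (C1) and~(C3), two of
  these $a+1$ blocks agree outside their first and last $R$ symbols.  So two
  distinct forks of~$Z$ have in their tails a common block~$w$ of length
  $\lceil n/\rho_1 \rceil$, at offsets at most $2K+C+R$.  The tails of their
  images under~$\psi$ contain~$\psi(w)$, whose length is at least~$n$, at
  offsets at most $(2K+C+R)/4 + C \le K$.  These images are thus the same
  member of the original family, and the two offsets are equal by the choice
  of~$n$.  By~(C2) the two forks of~$Z$ coincide, a contradiction.

  Iterating~\eqref{eq:lower} gives
  \begin{equation} \label{eq:liminf}
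    \liminf_{n\to\infty} \frac{\log p(n)}{\log n}
    \ge 1 + \frac{\log(b/a)}{\log(1/\rho_1)} > 1.
  \end{equation}

  \paragraph{Constant ratio.}
  Suppose that the original compressor has ratio~$\rho$ on all sequences.  By
  Proposition~\ref{pro:runs}, $|\psi(w)|/|w|$ tends to~$\rho$ on each
  component.  So its $k$-th power has constant ratio~$\rho^k$.  For each
  large~$k$, the argument above applies to this power with $\rho_1$
  and~$\rho_2$ arbitrarily close to~$\rho^k$.  By \eqref{eq:limsup}
  and~\eqref{eq:liminf}, the limit exists, and if we write it $1+\delta$, then
  $\rho^{-k\delta}$ is rational.  Using two consecutive values of~$k$ shows
  that $q = \rho^{-\delta}$ is rational.
\end{proof}

\section{Outlook}

We have required a compressor to be bounded-to-one on all the inputs it
accepts.  For a shift of finite type this is no restriction, since the
transducer can check that its input lies in the shift.  For a minimal shift it
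matters.  Keeping every second~$0$ and every second~$1$ of a Sturmian sequence
gives the cutting sequence of the same line through a grid twice as coarse
(see \cite{JustinPirillo}).  This transducer maps each Sturmian shift into
itself with ratio~$1/2$, and it is bounded-to-one on the shift, but it is not a
compressor.  We do not know which shifts of linear complexity can be compressed
in this weaker sense.

Theorem~\ref{thm:gap} assumes that one compressor shortens all sequences,
whereas Theorem~\ref{thm:main} only needs one compressible sequence.  We do
not know whether one compressible sequence is enough for the gap in an
arbitrary minimal and uniquely ergodic shift.

\end{document}
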